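# Exponential Model Selection Via a Mixture of Likelihood Ratios

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of Castellan's oracle inequality for penalized maximum-likelihood density estimation on exponential models of piecewise polynomials, for every penalty constant $c>1/2$. The proof applies Jensen's inequality to one mixture of likelihood ratios per model. It needs no concentration inequality for empirical processes, no information projection, and no sup-norm localization of the estimators. It also allows a smaller penalty and weaker conditions on the partitions. A separate short argument removes the indicator from Castellan's risk bound.**

***Index Terms*—Akaike's information criterion, change of variables, density estimation, exponential families, Hellinger distance, oracle inequality.**

## I. INTRODUCTION

Suppose that $X_1,\dots,X_n$ are drawn independently from a distribution $P$ on $[0,1]$, with unknown density $s$ relative to the Lebesgue measure $\mu$. One may estimate $s$ by fitting a piecewise polynomial to its logarithm by maximum likelihood, the partition and the degrees being chosen by a penalized criterion such as Akaike's [1]. The question is how large the penalty has to be.

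Rates of convergence on a single exponential model were obtained by Barron and Sheu [2]. Barron, Birgé, and Massart [3] and Yang and Barron [4] proved general risk bounds for model selection, with penalty constants too large to cover Akaike's criterion. Castellan reached every constant $c>1/2$, Akaike's being $c=1$, first for histograms [5] and then for piecewise polynomials [6, Theorem 2.1]. The latter theorem is our subject.

Its proof is outlined in [6] and completed in the thesis [7]. Each estimator is first confined to a sup-norm neighborhood of the information projection of $s$, by Bernstein's inequality and a quantitative inversion of the likelihood equations. A truncated chi-square statistic is then controlled by Bousquet's form [8] of Talagrand's inequality. Two more deviation bounds and two comparisons between variance and Kullback–Leibler information finish the argument. The later treatments of histograms by Massart [9, Sec. 7.3] and by Saumard and Navarro [10] also go through projections and chi-square concentration. Direct exponential bounds are known for the multinomial likelihood ratio (Agrawal [11]) and for quadratic forms (Spokoiny [12]), but they concern only the chi-square step. We know of no other proof of the full theorem.

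In this note, we replace all of these steps by a lower bound on a single integral. Three earlier ideas are used. Deriving Hellinger bounds from mixtures of powers of likelihood ratios is the method of Barron and Cover [13] and Zhang [14]. Bounding such a mixture from below by a Gaussian perturbation of the parameter is a standard PAC-Bayesian device (see Audibert and Catoni [15]). The mass of our mixing weight is bounded by the change of variables in Barthe's proof of the Brascamp–Lieb inequality, together with Ball's determinant inequality (see [16, Proposition 9], and [17] for the continuous form). Our contribution is the choice of this weight, which keeps the constant $1/2$ and makes localization unnecessary. Everything we need from these sources is proved below.

## II. STATISTICAL FRAMEWORK AND RESULTS

### A. Exponential Models

Fix an integer $r\ge0$. A model index $\mathfrak m=(m,\underline r)$ consists of a finite partition $m$ of $[0,1]$ into intervals and of degrees $r_I\le r$, $I\in m$. Write $\mathcal P_{\mathfrak m}$ for the space of functions that agree on each $I\in m$ with a polynomial of degree at most $r_I$. Write $\mathcal E_{\mathfrak m}$ for the set of densities $t$ with $\log t\in\mathcal P_{\mathfrak m}$, and put $D_{\mathfrak m}=\dim\mathcal P_{\mathfrak m}-1$. We are given an at most countable collection $\mathfrak M_n$ of indices, and $\Gamma_n$ denotes the infimum of the lengths of their intervals.

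The Legendre polynomials $Q_{I,k}$ of an interval $I$ are orthogonal, are bounded by $1$ on $I$, and satisfy $\int_IQ_{I,k}^2\,d\mu=\mu(I)/(2k+1)$. By the Cauchy–Schwarz inequality, every polynomial $f$ of degree at most $r$ therefore satisfies the classical bound

$$\sup_I f^2\le\frac{(r+1)^2}{\mu(I)}\int_If^2\,d\mu.\tag{1}$$

### B. Maximum-Likelihood Estimators

Put $Pf=\int fs\,d\mu$ and $P_nf=n^{-1}\sum_if(X_i)$. The estimators are those of [6]. On the event

$$A_{\mathfrak m}=\{nP_n(I)>\lfloor r_I/2\rfloor\ \text{ for all } I\in m\},$$

$\hat s_{\mathfrak m}$ is the maximizer of $P_n\log t$ over $\mathcal E_{\mathfrak m}$. Off this event, $\hat s_{\mathfrak m}=1$. In both cases $\hat s_{\mathfrak m}\in\mathcal E_{\mathfrak m}$. The penalized estimator is $\tilde s=\hat s_{\hat{\mathfrak m}}$, where $\hat{\mathfrak m}$ minimizes

$$-P_n\log\hat s_{\mathfrak m}+\mathrm{pen}_n(\mathfrak m)$$

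over $\mathfrak M_n$. If $\mathfrak M_n$ is infinite, the minimum is assumed to be attained.

### C. Loss Functions

For densities $s$ and $t$, set

$$h^2(s,t)=\frac12\int(\sqrt s-\sqrt t)^2\,d\mu\le1,\qquad K(s,t)=\int s\log\frac st\,d\mu,$$

and let $K(s,\mathcal E_{\mathfrak m})=\inf_{t\in\mathcal E_{\mathfrak m}}K(s,t)$.

### D. The Main Theorem

*Theorem 2.1:* Suppose that $M=\|\log s\|_\infty$ is finite, and let the positive numbers $\rho_n$ satisfy

$$\frac{n\Gamma_n}{\log n+|\log\rho_n|}\longrightarrow+\infty.\tag{2}$$

Let the weights $L_{\mathfrak m}\ge0$ satisfy $\sum_{\mathfrak m\in\mathfrak M_n}e^{-L_{\mathfrak m}D_{\mathfrak m}}\le\Sigma$. If $c>1/2$ and

$$\mathrm{pen}_n(\mathfrak m)\ge c\left(1+\sqrt{2L_{\mathfrak m}}\right)^2\frac{D_{\mathfrak m}}n\qquad\text{for all }\mathfrak m\in\mathfrak M_n,\tag{3}$$

then, for every $n$,

$$\boldsymbol E\left[h^2(s,\tilde s)\mathbf 1_{\{\tilde s\ge\rho_n\}}\right]\le C_1(c)\inf_{\mathfrak m\in\mathfrak M_n}\left\{K(s,\mathcal E_{\mathfrak m})+\mathrm{pen}_n(\mathfrak m)+\frac{\Sigma+1}n\right\}+\frac{C_3(s,c)}{n^2}.\tag{4}$$

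Here $\tilde s\ge\rho_n$ is required on all of $[0,1]$. The constant $C_1$ depends on $c$ alone. As in [6], $C_3$ also depends on the fixed data $r$, $(\Gamma_n)$, and $(\rho_n)$.

*Remark 1:* This statement contains [6, Theorem 2.1].

- That theorem assumes $\rho_n\to0$ and $n\Gamma_n\rho_n^2/\log n\to\infty$. This gives (2), since $\log n+|\log\rho_n|\le2\rho_n^{-2}\log n$ for large $n$.
- It assumes (3) with the larger quantity $2(1+1/c)L_{\mathfrak m}$ in place of $2L_{\mathfrak m}$.
- It assumes one of the conditions $(\mathbf H_1)$, $(\mathbf H_2)$ recalled below. Neither is needed here.
- Its conclusion is (4) with $2K$ in place of $K$ and $C_2(2\Sigma+1)$ in place of $\Sigma+1$. Here $C_2$ is the sum of two nonnegative model-dependent terms and an unspecified constant $C_2'(c)$. Thus (4) yields it with $C_2'(c)=1$.

*Remark 2:* Condition (3) has the form of the penalty of Birgé and Massart [18] for Gaussian model selection.

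### E. Applications

Castellan considers two kinds of collections. Under $(\mathbf H_1)$, the number of partitions with $D$ pieces is bounded by a fixed polynomial in $D$. Under $(\mathbf H_2)$, the partitions are all those supported by a regular grid, whose mesh is then $\Gamma_n$.

*1) Akaike's Criterion:* Assume $(\mathbf H_1)$ and use a common degree on the pieces of each partition. As noted in [6], every constant weight $L>0$ is then admissible, with $\Sigma$ independent of $n$. Taking $L$ small covers every penalty $c'D_{\mathfrak m}/n$ with $c'>1/2$.

*2) The Unrestricted Risk:* In [6], the indicator is removed for regular partitions when $\log s$ lies in a suitable Besov space. Neither restriction is necessary. The following complement plays no part in the proof of Theorem 2.1.

*Proposition 2.1:* Assume $(\mathbf H_1)$ or $(\mathbf H_2)$, and $n\Gamma_n/\log n\to\infty$. With $s$, the weights, and the penalty as in Theorem 2.1, inequality (4) holds without the indicator, for a possibly larger $C_3$.

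## III. PROOF OF THE MAIN RESULTS

### A. Proof of Theorem 2.1

Take a version of $s$ with $|\log s|\le M$ everywhere. Choose $\varepsilon\in(0,1/2]$ such that $(1+\varepsilon)/(1-\varepsilon)^2\le2c$, and put

$$\delta=\varepsilon^2/8,\qquad\eta=\varepsilon^3\delta^2/36,\qquad B=1+M+|\log\rho_n|.$$

By (2), there is an $n_0\ge1$ such that, for $n\ge n_0$,

$$\frac{(r+1)^2e^M}{\Gamma_n}\le\frac{\eta n}B\qquad\text{and}\qquad\frac{2^r}{\Gamma_n}\exp\left(-\frac{n\Gamma_ne^{-M}}2\right)\le\frac1{n^2}.\tag{5}$$

We take $C_3=n_0^2$, which makes (4) trivial for $n<n_0$. From now on $n\ge n_0$.

Write $z_-=\max(-z,0)$, and define

$$\psi(z)=\begin{cases}z,&z\ge0,\\ e^z-1,&z<0.\end{cases}$$

Then $\psi'(z)=e^{-z_-}$, $|\psi(z)|\le|z|$, and $\psi^2$ is of class $C^2$ with $(\psi^2)''\le2$.

*1) Definition of the Mixture:* Fix a model $\mathfrak m$ and a number $\lambda\in[\varepsilon,1-\varepsilon]$. Let $d=D_{\mathfrak m}+1$, and let $\varphi=(\varphi_1,\dots,\varphi_d)$ be an orthonormal basis of $\mathcal P_{\mathfrak m}$ in $\mathbb L_2(P)$. The function $\kappa=\sum_j\varphi_j^2$ satisfies

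$$P\kappa=d,\qquad\kappa\le\eta n/B.\tag{6}$$

Indeed, for fixed $x$, the function $f=\varphi(x)\cdot\varphi$ has $f(x)=Pf^2=\kappa(x)$. So (1) gives $\kappa(x)^2\le(r+1)^2\Gamma_n^{-1}e^M\kappa(x)$, and (5) applies.

Put $a=(1-\varepsilon)\lambda(1-\lambda)n$. For $\theta\in\mathbb R^d$, let $\ell_\theta=\theta\cdot\varphi-\log s$ and

$$w(\theta)=\left(\frac a{2\pi}\right)^{d/2}\exp\left(-\frac a2P\psi^2(\ell_\theta)-P[\kappa\,(\ell_\theta)_-]\right).\tag{7}$$

A Gaussian weight would have $P\ell_\theta^2$ in the exponent, which the Hellinger distance cannot control when $\ell_\theta$ is very negative. The function $\psi$ corrects this, and the last term in (7) pays for the resulting Jacobian: Lemma 1.1 in Appendix I shows that $\int w\le1$. Our mixture is

$$Z=\int_{\mathbb R^d}\exp\left(n\left[\lambda P_n\ell_\theta+1-Pe^{\lambda\ell_\theta}\right]\right)w(\theta)\,d\theta.$$

For each $\theta$, the exponential has expectation $(ye^{1-y})^n\le1$, where $y=Pe^{\lambda\ell_\theta}$. Hence $\boldsymbol EZ\le1$.

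*2) Lower Bound on the Mixture:* Fix the sample and any $t\in\mathcal E_{\mathfrak m}$ with $t\ge\rho_n$. Then $\ell=\log(t/s)$ equals $\ell_\theta$ for some $\theta$, and $\ell_-\le B-1$.

Let $\xi\sim N(0,a^{-1}I_d)$ and $g=\xi\cdot\varphi$. At each point, $g$ is a centered Gaussian variable with variance $v=\kappa/a$. Since $a\ge\varepsilon n/4$, (6) gives $v\le\delta^2$. Write $Z$ as an expectation over $\theta+\xi$. The factors $(a/2\pi)^{d/2}$ cancel, and Jensen's inequality gives

$$\log Z\ge\boldsymbol E_\xi\Big[n\lambda P_n(\ell+g)+n-nPe^{\lambda(\ell+g)}-\frac a2P\psi^2(\ell+g)-P[\kappa(\ell+g)_-]+\frac a2|\xi|^2\Big].$$

Pointwise on $[0,1]$, we have

$$\begin{aligned}
\boldsymbol E_\xi\,e^{\lambda g}&=e^{\lambda^2v/2}\le1+\tfrac12\lambda^2ve^v,\\
\boldsymbol E_\xi\,\psi^2(\ell+g)&\le\psi^2(\ell)+v,\\
\boldsymbol E_\xi\,(\ell+g)_-&\le\ell_-+\sqrt v,
\end{aligned}$$

the second line coming from Taylor's formula. The terms $\frac a2Pv$ and $\frac a2\boldsymbol E_\xi|\xi|^2$ both equal $d/2$ and cancel. Therefore

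$$\log Z\ge n\lambda P_n\ell+\Big[nH_\lambda-\frac a2P\psi^2(\ell)\Big]-P(\kappa G),\tag{8}$$

where

$$H_\lambda=1-Pe^{\lambda\ell},\qquad G=be^{\lambda\ell+v}+\ell_-+\sqrt v,\qquad b=\frac{n\lambda^2}{2a}=\frac\lambda{2(1-\varepsilon)(1-\lambda)}.$$

*3) Control of the Deterministic Terms:* By Lemma 2.1 in Appendix II and the choice of $a$, the bracket in (8) is at least $\varepsilon nH_\lambda\ge2\varepsilon^2nh^2(s,t)$.

To bound $G$, note that $\varepsilon/2\le b\le1/(2\varepsilon)$. Where $|\ell|\le\delta$,

$$G\le be^{2\delta}+2\delta\le b\,(1+4\delta+4\delta/\varepsilon)\le(1+\varepsilon)b.$$

Where $|\ell|>\delta$, we have $1-e^{-|\ell|/2}\ge\delta/3$, so

$$G\le\Big(\frac e{2\varepsilon}+B\Big)\max(1,e^\ell)\le\frac{2B}\varepsilon\,\frac{(e^{\ell/2}-1)^2}{(1-e^{-|\ell|/2})^2}\le\frac{18B}{\varepsilon\delta^2}\,(e^{\ell/2}-1)^2.$$

Since $P(e^{\ell/2}-1)^2=2h^2(s,t)$, it follows from (6) and the choice of $\eta$ that

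$$P(\kappa G)\le(1+\varepsilon)bd+\varepsilon^2nh^2(s,t).$$

Insert both bounds in (8), divide by $n\lambda$, and use $\lambda\le1$. For every sample, and simultaneously for all $t\in\mathcal E_{\mathfrak m}$ with $t\ge\rho_n$, we obtain

$$P_n\log\frac ts+\varepsilon^2h^2(s,t)\le\frac{1+\varepsilon}{1-\varepsilon}\,\frac{D_{\mathfrak m}+1}{2(1-\lambda)n}+\frac{\log Z}{\lambda n}.\tag{9}$$

*4) Conclusion:* For each model, set $q=\sqrt{2L_{\mathfrak m}}$ and take

$$\lambda=\frac{\varepsilon+(1-\varepsilon)q}{1+q}\in[\varepsilon,1-\varepsilon].$$

Then $\frac1{1-\lambda}\le\frac{1+q}{1-\varepsilon}$ and $\frac{q^2}\lambda\le\frac{q(1+q)}{1-\varepsilon}$, whence

$$\frac{1+\varepsilon}{1-\varepsilon}\,\frac1{2(1-\lambda)}+\frac{L_{\mathfrak m}}\lambda\le\frac{1+\varepsilon}{2(1-\varepsilon)^2}(1+q)^2\le c(1+q)^2.$$

Let $Z_{\mathfrak m}$ be the corresponding mixture and $S=\sum_{\mathfrak m}e^{-L_{\mathfrak m}D_{\mathfrak m}}Z_{\mathfrak m}$. We have $\boldsymbol ES\le\Sigma$, and $\log Z_{\mathfrak m}\le L_{\mathfrak m}D_{\mathfrak m}+S$ because $\log y\le y$. Thus (9) and (3) give, for all $\mathfrak m$ and all $t\in\mathcal E_{\mathfrak m}$ with $t\ge\rho_n$,

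$$\varepsilon^2h^2(s,t)\le P_n\log\frac st+\mathrm{pen}_n(\mathfrak m)+\frac{2+S}{\varepsilon n}.\tag{10}$$

Now fix $\mathfrak m\in\mathfrak M_n$ and $u\in\mathcal E_{\mathfrak m}$, and put $Y=P_n\log(s/u)$. Apply (10) to $(\hat{\mathfrak m},\tilde s)$ and use the definitions of $\hat{\mathfrak m}$ and $\hat s_{\mathfrak m}$. On $A_{\mathfrak m}\cap\{\tilde s\ge\rho_n\}$, we get

$$\varepsilon^2h^2(s,\tilde s)\le\max(Y,0)+\mathrm{pen}_n(\mathfrak m)+\frac{2+S}{\varepsilon n}.$$

The right side is nonnegative everywhere. Moreover, $\max(Y,0)\le Y+e^{-nY}/n$, which has expectation $K(s,u)+1/n$.

Finally, Markov's inequality gives, for $I\in m$,

$$\boldsymbol P\big(nP_n(I)\le r\big)\le2^r\,\boldsymbol E\,2^{-nP_n(I)}=2^r\big(1-P(I)/2\big)^n.$$

There are at most $1/\Gamma_n$ such intervals, each with $P(I)\ge\Gamma_ne^{-M}$. So $\boldsymbol P(A_{\mathfrak m}^c)\le n^{-2}$ by (5). Altogether,

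$$\boldsymbol E\left[h^2(s,\tilde s)\mathbf 1_{\{\tilde s\ge\rho_n\}}\right]\le\frac{K(s,u)+\mathrm{pen}_n(\mathfrak m)}{\varepsilon^2}+\frac{\Sigma+3}{\varepsilon^3n}+\frac1{n^2}.$$

Taking the infimum over $u$ and $\mathfrak m$ proves (4) with $C_1=3\varepsilon^{-3}$. $\square$

### B. Proof of Proposition 2.1

Let $\rho=\exp(-6(r+1)^2e^{3M})$. It suffices to show that $\tilde s\ge\rho$ outside an event of probability $O(n^{-2})$, and then to apply Theorem 2.1 with $\rho_n=\rho$.

*1) An Event of High Probability:* For large $n$ we have $\Gamma_n\ge1/n$. Under either assumption, the number of distinct intervals in the collection is then bounded by a polynomial in $n$.

Put $\tau=e^{-M}/(2(r+1)^2)$ and $Q=Q_{I,k}\mathbf 1_I$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $\boldsymbol Ee^{yn(P_n-P)Q}\le\exp(ny^2e^M\mu(I))$ for such $y$. Markov's inequality with $y=\pm\tau e^{-M}/2$ gives

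$$\boldsymbol P\big(|(P_n-P)Q|>\tau\mu(I)\big)\le2\exp\left(-n\Gamma_n\tau^2e^{-M}/4\right).$$

Hence, with probability $1-O(n^{-2})$, none of these deviations occurs for any $I$ or any $k\le r$. The coefficient of $Q_{I,k}$ in a polynomial $f$ is at most $(2k+1)\mu(I)^{-1}\int_I|f|\,d\mu$ in absolute value. So, on this event,

$$|(P_n-P)(f\mathbf 1_I)|\le\tfrac12e^{-M}\int_I|f|\,d\mu\tag{11}$$

for all these intervals and all polynomials $f$ of degree at most $r$.

*2) Lower Bound on the Estimators:* Off $A_{\mathfrak m}$, we have $\hat s_{\mathfrak m}=1\ge\rho$. On $A_{\mathfrak m}$, the function $f=\log\hat s_{\mathfrak m}$ maximizes $P_nf-\int e^f\,d\mu$ over $\mathcal P_{\mathfrak m}$. Indeed, at $y+\log t$, with $y\in\mathbb R$ and $t\in\mathcal E_{\mathfrak m}$, this functional equals $P_n\log t+y-e^y$. Comparing $f$ with $f\mathbf 1_{I^c}$ and using (11), we find

$$-\mu(I)\le\int_I\left(sf+\tfrac12e^{-M}|f|-e^f\right)d\mu\le\int_I\left(2e^{2M}-\tfrac12e^{-M}|f|\right)d\mu.$$

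The last step uses $s\ge e^{-M}$ where $f\le0$, and $2e^Mf-e^f\le2e^Mf-f^2/2\le2e^{2M}$ where $f>0$. Thus $\int_I|f|\,d\mu\le6e^{3M}\mu(I)$. By (1),

$$\sup_I|f|\le\frac{(r+1)^2}{\mu(I)}\int_I|f|\,d\mu\le6(r+1)^2e^{3M}.$$

Hence $\hat s_{\mathfrak m}\ge\rho$ for every $\mathfrak m$ whenever (11) holds. $\square$

## APPENDIX I
## MASS OF THE MIXING WEIGHT

The argument below is that of Ball and Barthe [16], [17], adapted to the weight (7).

*Lemma 1.1:* The function $w$ satisfies $\int_{\mathbb R^d}w(\theta)\,d\theta\le1$.

*Proof:* Define $T:\mathbb R^d\to\mathbb R^d$ by $T(\theta)=P[\psi(\ell_\theta)\varphi]$. This map is $C^1$, and its Jacobian matrix $J(\theta)=P[\psi'(\ell_\theta)\varphi\varphi^\top]$ is positive definite. So $T$ is strictly monotone along every line, and hence injective. Bessel's inequality gives

$$|T(\theta)|^2\le P\psi^2(\ell_\theta).$$

Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $J(\theta)$. The functions $(e_j\cdot\varphi)^2$ are probability densities with respect to $P$, and their sum is $\kappa$. By Jensen's inequality,

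$$\log\det J(\theta)=\sum_j\log P\left[\psi'(\ell_\theta)(e_j\cdot\varphi)^2\right]\ge P\left[\kappa\log\psi'(\ell_\theta)\right]=-P[\kappa\,(\ell_\theta)_-].$$

Consequently $w(\theta)\le p(T(\theta))\det J(\theta)$, where $p$ is the density of $N(0,a^{-1}I_d)$. A change of variables gives $\int w\le\int_{T(\mathbb R^d)}p\le1$. $\square$

## APPENDIX II
## TWO BOUNDS ON THE HELLINGER INTEGRAL

*Lemma 2.1:* Let $t$ be a positive density, $\ell=\log(t/s)$, and $H_\lambda=1-Pe^{\lambda\ell}$. For $0<\lambda<1$,

$$H_\lambda\ge2\min(\lambda,1-\lambda)\,h^2(s,t)\qquad\text{and}\qquad H_\lambda\ge\tfrac12\lambda(1-\lambda)\,P\psi^2(\ell).$$

*Proof:* The function $\lambda\mapsto H_\lambda$ is concave, vanishes at $0$ and $1$, and equals $h^2(s,t)$ at $1/2$. This proves the first bound.

Since $Pe^\ell=1$, we have $H_\lambda=PF(\ell)$ with $F(z)=1-\lambda+\lambda e^z-e^{\lambda z}$. By the mean value theorem,

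$$F'(z)=\lambda(e^z-e^{\lambda z})=\lambda(1-\lambda)ze^y$$

for some $y$ between $\lambda z$ and $z$, so that $e^y\ge\psi'(z)$. Thus $F'$ and $\psi\psi'$ both have the sign of $z$, and $|F'|\ge\lambda(1-\lambda)|\psi\psi'|$. Integrating from $0$ gives $F\ge\frac12\lambda(1-\lambda)\psi^2$, which proves the second bound. $\square$
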